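# Optimal Robust Contracts Are NP-Hard When the Agent Can Randomize

Claude

*Autonomous unpublished manuscript*

## Abstract

A contract is robust if it performs well against every approximate best response of the agent. Bacchiocchi et al. (2025) proved that an optimal robust contract can be computed in polynomial time when the agent picks a single $\delta$-optimal action, although the same task is NP-hard in Stackelberg games. We study an agent who may instead play any *mixed* strategy that is $\delta$-optimal in expectation. For every fixed rational $\delta\in(0,1)$, the problem becomes NP-hard, even with one agent type and two reward values.

We then determine the cost of approximation. With any fixed number $k$ of types, additive error $\epsilon$ is achievable in time $\epsilon^{-k/2}$ times a polynomial in the input size and $\log(1/\epsilon)$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $k/2$ cannot be lowered. For Stackelberg games with fixed $\delta$, the optimal exponent under SETH is $k$. In this sense, the advantage of contracts over Stackelberg games becomes exactly quadratic.

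## 1 Introduction

In a *hidden-action principal-agent* problem, an agent privately chooses a costly action, and a principal collects a reward that depends on its random outcome. The principal provides incentives through a *contract*, which attaches a payment to each outcome. An optimal contract typically leaves the agent indifferent among several actions, so a small mistake by the agent can be very costly for the principal.

Bacchiocchi et al. (2025) address this fragility by evaluating a contract against the worst action whose utility for the agent is within $\delta$ of the maximum. Their main theorem is that the best contract under this criterion can be found in polynomial time. This sets contracts apart from Stackelberg games and Bayesian persuasion, where the same criterion leads to NP-hard problems.

That criterion assumes that the agent never makes a large mistake. Several standard models of bounded rationality promise only that mistakes are small *on average*. A no-regret learner occasionally explores very poor actions, and a quantal responder plays every action with positive probability. Both are covered by mixed strategies that are $\delta$-optimal in expectation (Lin and Chen, 2024).

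In this paper, we ask whether the polynomial-time result extends to such agents. There is reason to hope so, since the set of responses becomes convex and the principal's worst-case utility becomes continuous in the contract. We show that it does not extend unless $\mathsf P=\mathsf{NP}$, and we quantify how much of it survives.

### 1.1 Results and Techniques

We say that an algorithm has *exponent* $\rho$ if it finds a solution with additive error at most $\epsilon$ in time $\epsilon^{-\rho}\,\mathrm{poly}(|I|,\log(1/\epsilon))$, where $|I|$ is the input size. For one agent type and fixed $\delta$, the picture is as follows. The optimality of the exponents assumes SETH.

| | Pure $\delta$-best responses | Mixed $\delta$-best responses (this paper) |
|---|---|---|
| Contracts | Polynomial time (Bacchiocchi et al., 2025) | NP-hard, optimal exponent $1/2$ |
| Stackelberg games | No FPTAS unless $\mathsf P=\mathsf{NP}$ (Gan et al., 2023) | NP-hard, optimal exponent $1$ |

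Randomization thus makes contracts harder to optimize, while it makes Stackelberg games easier to approximate.

**The Price of Robustness.** We first show that every contract with positive worst-case utility arises by moving an auxiliary payment vector toward the rewards. The size of the move corresponds to a Lagrange multiplier. This yields tight bounds on the principal's optimal utility (Proposition 3.2).

**Computing Approximately Optimal Contracts.** Payments are transfers, so all the constraints of a type share a single nonlinear term. We use this to obtain an algorithm with exponent $k/2$ for $k$ types (Theorem 4.2). It only solves linear programs (LPs).

**A Matching Lower Bound.** Our main result is that exact optimization is NP-hard and that the exponent $k/2$ is optimal under SETH (Theorem 5.5). The hardness is of the weak kind, as it must be in view of the algorithm.

We also give an unconditional example with $2N+4$ actions and exactly $2^N$ optimal contracts (Proposition 5.4). Under pure responses, the optimal contracts form a union of $O(n^3)$ polyhedra, where $n$ is the number of actions. No description by polynomially many polyhedra is possible here.

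The difficulty in the reduction is that we cannot choose an objective and constraints separately. The same probabilities and costs determine both, and the principal may post any nonnegative payments. We build actions that act as exact penalties for linear constraints. They are calibrated so that, across exponentially many contracts, each saving in payments is exactly offset by a loss in robustness.

**Stackelberg Games.** Without transfers, the multiplier interacts with every coordinate of the leader's strategy. A different reduction uses this to encode twice as many bits at the same accuracy, which gives the exponent $k$ (Theorem 6.1).

### 1.2 Related Works

**Robustness to approximate best responses.** The closest work is Bacchiocchi et al. (2025). Their pure criterion was studied earlier by Gan et al. (2023) for Stackelberg games and by Yang and Zhang (2024) for persuasion. The mixed criterion appears in Lin and Chen (2024), who connect it to learning agents and prove utility losses of order $\sqrt\delta$. They explicitly leave computation aside. Deng et al. (2026) consider approximate response oracles for combinatorial contracts, with the exact-response optimum as the benchmark. To our knowledge, the complexity of optimizing the mixed criterion had not been determined. The idea of moving payments toward rewards is due to Dütting et al. (2021).

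**Low-rank nonconvex optimization.** Pardalos and Vavasis (1991) and Matsui (1996) proved that one concave square, or one product, makes optimization over a polytope NP-hard. We borrow their idea of encoding Boolean assignments as points of a parabola. Our algorithm follows Vavasis (1992) in discretizing only the concave direction.

The polytope in Section 4.1 is a Klee–Minty cube, whose exponentially large shadows were exhibited by Gärtner et al. (2013). Its relation to the parabola is a form of the sawtooth approximation of the square (Yarotsky, 2017; Beach et al., 2022). We claim no novelty for that polytope. The Stackelberg reduction uses product variables in the style of Sherali and Adams (1990).

## 2 Preliminaries

### 2.1 Hidden-Action Principal-Agent Problems

We use the model of Bacchiocchi et al. (2025). There is a set $\mathcal A$ of $n$ actions and a set $\Omega$ of $m$ outcomes. Action $a$ has cost $c_a\in[0,1]$ and outcome distribution $F_a$. Outcome $\omega$ has reward $r_\omega\in[0,1]$. An *opt-out* action $a_0$ satisfies $c_{a_0}=F_{a_0}\cdot r=0$. All data are rational.

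A contract is a vector $p\in\mathbb R^m_+$. The agent's utility, the principal's utility, and the agent's best utility are
$$u^{\mathsf A}(p,a)=F_a\cdot p-c_a,\qquad u^{\mathsf P}(p,a)=F_a\cdot(r-p),\qquad U(p)=\max_a u^{\mathsf A}(p,a).$$
We also apply these formulas to vectors with negative entries, and we extend utilities linearly to mixed strategies $\sigma\in\Delta_{\mathcal A}$.

The two utilities sum to the welfare $\nu_a=F_a\cdot r-c_a\in[-1,1]$. We write $\mathrm{SW}=\max_a\nu_a$. We denote by $\mathrm{OPT}$ the principal's optimal utility under exact best responses with favorable tie-breaking.

### 2.2 Mixed Approximate Best Responses

Fix $\delta\in(0,1)$. The pure and mixed criteria are, respectively,
$$\Psi(p)=\min\{u^{\mathsf P}(p,a):a\in\mathcal A,\ u^{\mathsf A}(p,a)>U(p)-\delta\},$$
$$\Phi(p)=\min\{u^{\mathsf P}(p,\sigma):\sigma\in\Delta_{\mathcal A},\ u^{\mathsf A}(p,\sigma)\ge U(p)-\delta\}.$$
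A strict inequality in the second line would give the same infimum, since $\sigma$ can be mixed slightly with a best response.

Let $\mathrm{MIX}(\delta)=\sup_{p\ge0}\Phi(p)$. A contract is *$\epsilon$-optimal* if $\Phi(p)\ge\mathrm{MIX}(\delta)-\epsilon$.

With $k$ types, type $\theta$ has a known probability $\lambda_\theta$ and its own costs and distributions. Each type plays its own worst mixed $\delta$-best response, so $\Phi=\sum_\theta\lambda_\theta\Phi_\theta$. Statements that do not mention types concern a single type.

We require outputs to have length $\mathrm{poly}(|I|,\log(1/\epsilon))$, so that their values can be computed efficiently by linear programming. We use SETH (Impagliazzo and Paturi, 2001) only through the following consequence: for no $\gamma>0$ can satisfiability of CNF formulas $\varphi$ with $N$ variables be decided in time $2^{(1-\gamma)N}\mathrm{poly}(|\varphi|)$.

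For $a\in\mathcal A$ and $t\ge0$, define
$$\mathcal L(p,a,t)=\min_{b\in\mathcal A}\Big\{u^{\mathsf P}(p,b)+t\big(u^{\mathsf A}(p,a)-\delta-u^{\mathsf A}(p,b)\big)\Big\}.$$

**Lemma 2.1.** *We always have $\Phi(p)\ge\mathcal L(p,a,t)$. If $a$ is a best response to $p$, equality holds for some $t\in[0,2/\delta]$.*

*Proof.* For a best response $a$, LP duality gives $\Phi(p)=\max_{t\ge0}\mathcal L(p,a,t)$. Replacing $a$ by another action cannot increase $\mathcal L$.

At a maximizing $t$, the choice $b=a$ gives $\Phi(p)\le u^{\mathsf P}(p,a)-t\delta$. Since $a$ is a best response, $u^{\mathsf P}(p,a)-u^{\mathsf P}(p,b)\le\nu_a-\nu_b\le2$ for every $b$. Hence $\Phi(p)\ge u^{\mathsf P}(p,a)-2$, and $t\le2/\delta$. ∎

## 3 The Price of Robustness

The multiplier $t$ can be read as a shift of the payments toward the rewards. For $q\in\mathbb R^m$ and $a\in\mathcal A$, put
$$\pi=u^{\mathsf P}(q,a),\qquad D=\delta+U(q)-u^{\mathsf A}(q,a)\ \ge\ \delta .$$

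**Lemma 3.1.**

1. *Suppose that $q\ge0$ and $\pi>D$, and let $\mu=\sqrt{D/\pi}$. Then $p=(1-\mu)q+\mu r$ satisfies $\Phi(p)\ge(\sqrt\pi-\sqrt D)^2$.*
2. *Suppose that $\Phi(p)>0$. Then there are $a$, $\mu\in(0,1)$ and $q\in\mathbb R^m$ with $p=(1-\mu)q+\mu r$ such that $0<\pi-D\le\nu_a-\delta$ and*
$$\Phi(p)=(1-\mu)\Big(\pi-\frac D\mu\Big)=\big(\sqrt\pi-\sqrt D\big)^2-\big(\sqrt{\mu\pi}-\sqrt{D/\mu}\big)^2.\tag{1}$$
*Moreover, $q_\omega\ge0$ whenever $r_\omega=0$.*

*Proof.* Let $p=(1-\mu)q+\mu r$ and $t=(1-\mu)/\mu$. For every $b$,
$$u^{\mathsf P}(p,b)=(1-\mu)u^{\mathsf P}(q,b),\qquad u^{\mathsf A}(p,b)=u^{\mathsf A}(q,b)+\mu u^{\mathsf P}(q,b).$$
Thus $u^{\mathsf P}(p,b)-tu^{\mathsf A}(p,b)=-tu^{\mathsf A}(q,b)$, and
$$\mathcal L(p,a,t)=t(\mu\pi-D)=(1-\mu)(\pi-D/\mu).$$
When $\pi>0$, expanding the squares gives the second equality in (1). Part 1 now follows from Lemma 2.1.

For part 2, take $a$ and $t$ attaining equality in Lemma 2.1. We have $t>0$, because $\mathcal L(p,a,0)\le u^{\mathsf P}(p,a_0)\le0$. Set $\mu=1/(1+t)$ and $q=(p-\mu r)/(1-\mu)$. Positivity of $\Phi(p)$ gives $\pi>D$, and (1) follows.

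The vector $q$ is nonnegative on outcomes with zero reward, so $U(q)\ge u^{\mathsf A}(q,a_0)\ge0$. Therefore $D\ge\delta-u^{\mathsf A}(q,a)=\delta+\pi-\nu_a$. ∎

**Proposition 3.2** (Upper and lower bounds). *With one type,*
$$\big(\sqrt{\mathrm{OPT}}-\sqrt\delta\big)_+^2\ \le\ \mathrm{MIX}(\delta)\ \le\ \big(\sqrt{\mathrm{SW}}-\sqrt\delta\big)_+^2 .$$

The proof is in the Appendix. The bounds coincide whenever $\mathrm{OPT}=\mathrm{SW}$.

For example, take two free actions that deterministically yield rewards $0$ and $1$. The optimal contract for the pure criterion pays $\delta$ for the good outcome and has $\Psi=1-\delta$. The same contract has $\Phi=0$, whereas $\mathrm{MIX}(\delta)=(1-\sqrt\delta)^2$. Optimizing against pure responses may therefore give no protection against mixed ones.

## 4 Computing Approximately Optimal Contracts

### 4.1 A Polytope Whose Vertices Project onto a Parabola

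The following polytope is used in both the algorithm and the lower bound. Fix $N\ge1$, and let $\zeta=1/(2^N-1)$ and $\tau_i=(2^i-1)\zeta$. For $x\in\mathbb R^N$, with $x_0=0$, define
$$\ell_i^1(x)=x_i-x_{i-1},\qquad \ell_i^0(x)=\tau_i-x_i-x_{i-1},\qquad Y(x)=\sum_{i=1}^N\tau_i\,\ell_i^1(x).$$
Let $Q$ be the set on which all $2N$ *slacks* $\ell_i^j$ are nonnegative. For $z\in\{0,1\}^N$, let $x(z)$ be the solution of the equations $\ell_i^{1-z_i}(x)=0$, $i\in[N]$.

**Lemma 4.1.**

1. *For all $x\in\mathbb R^N$, we have $Y(x)-x_N^2=\sum_i\ell_i^0(x)\ell_i^1(x)$.*
2. *We have $x(z)\in Q\cap[0,1]^N$ and $\ell_i^{z_i}(x(z))\ge\zeta$. The map $z\mapsto x_N(z)$ is a bijection onto $\{0,\zeta,2\zeta,\dots,1\}$.*
3. *For every $S\in[0,1]$, some $x\in Q$ has $x_N=S$ and $Y(x)\le S^2+\zeta^2/4$.*

*Proof.* Summing $\ell_i^0\ell_i^1=\tau_i\ell_i^1-(x_i^2-x_{i-1}^2)$ gives part 1.

The coordinate $x_i(z)$ equals $x_{i-1}(z)$ or $\tau_i-x_{i-1}(z)$. By induction, it takes each value in $\{0,\zeta,\dots,\tau_i\}$ for exactly one choice of $z_1,\dots,z_i$. The slack that is not set to zero equals $\tau_i-2x_{i-1}\ge\tau_i-2\tau_{i-1}=\zeta$. This proves part 2.

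For part 3, interpolate between two points $x(z)$ whose last coordinates are consecutive and bracket $S$. A chord of the parabola over an interval of length $\zeta$ lies at most $\zeta^2/4$ above it. ∎

### 4.2 Formulating the Subproblems

Consider one type. Write $\mu=1/(1+t)$ and $W=v+u^{\mathsf A}(p,a)-\delta$. Since $u^{\mathsf P}(p,b)=\nu_b-u^{\mathsf A}(p,b)$, the condition $\mathcal L(p,a,t)\ge v$ is equivalent to
$$u^{\mathsf A}(p,a)-\delta-u^{\mathsf A}(p,b)+\mu\nu_b\ \ge\ \mu W\qquad\forall b\in\mathcal A.\tag{2}$$
The only nonlinear term is $\mu W$, and it does not depend on $b$.

Both of its factors can be bounded. When $v=\Phi(p)$ and $a$ is a best response, Lemma 2.1 shows that (2) holds for some $\mu\in[\delta/3,1]$. In that case $W\in[-2,1]$, because a worst response $\sigma$ gives
$$W=\mathbb E_{b\sim\sigma}[\nu_b]+\big(U(p)-\delta-u^{\mathsf A}(p,\sigma)\big),$$
and the term in parentheses lies in $[-\delta,0]$.

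Given $\epsilon\in(0,1)$, take the least $N$ with $3\zeta^2\le\epsilon$. A *guess* consists of an action $a$, a number $\bar\mu\in\{1,\frac12,\frac14,\dots\}$ with $\bar\mu\ge\delta/3$, and a number $s\in\zeta\mathbb Z\cap[-1,1]$. For a fixed guess, the following expressions are affine in $(\mu,W,x)$:
$$S_\pm=\frac12\Big(\frac\mu{\bar\mu}\pm\frac{W+2}3\Big),\qquad R=3\bar\mu\big(Y(x)+s^2-2sS_-\big)-2\mu .$$
We impose the linear constraints
$$\begin{gathered}\bar\mu/2\le\mu\le\bar\mu,\qquad -2\le W\le1,\qquad x\in Q,\qquad x_N=S_+,\\ v=W-u^{\mathsf A}(p,a)+\delta,\\ u^{\mathsf A}(p,a)-\delta-u^{\mathsf A}(p,b)+\mu(\nu_b+\epsilon)\ge R\qquad\forall b\in\mathcal A.\end{gathered}\tag{3}$$

**Algorithm 1.** For every choice of one guess per type, maximize $\sum_\theta\lambda_\theta v_\theta$ subject to one copy of (3) per type. The copies share only the variable $p\ge0$. Return the contract found by the feasible LP of largest value.

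**Theorem 4.2.** *With $k$ types, Algorithm 1 returns an $\epsilon$-optimal contract after solving $\big(O(n\,\epsilon^{-1/2}\log(2/\delta))\big)^k$ LPs of size $\mathrm{poly}(|I|,\log(1/\epsilon))$. For fixed $k$, it has exponent $k/2$.*

*Proof.* The count follows from $1/\zeta=O(\epsilon^{-1/2})$. Each LP is bounded, since $v_\theta\le3$.

We have $\mu W=3\bar\mu(S_+^2-S_-^2)-2\mu$. Hence, under the first line of (3),
$$R-\mu W=3\bar\mu\big(Y(x)-x_N^2+(S_--s)^2\big)\ \ge\ 0 .$$
Every feasible solution therefore satisfies (2) with $W-\epsilon$ in place of $W$. This gives $\Phi_\theta(p)\ge v_\theta-\epsilon$.

Conversely, fix any contract $p$. For each type, set $v=\Phi_\theta(p)$ and choose $a,\mu,W$ satisfying (2) within the bounds above. Choose $\bar\mu$ with $\bar\mu/2\le\mu\le\bar\mu$, and choose $s$ nearest to $S_-$. Since $S_+\in[0,1]$, Lemma 4.1(3) supplies an $x\in Q$ with $x_N=S_+$ and
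$$R-\mu W\le3\bar\mu\zeta^2/2\le\mu\epsilon.$$
Thus (3) holds. The largest LP value is therefore at least $\mathrm{MIX}(\delta)$. ∎

## 5 A Matching Lower Bound

Fix a rational $d\in[3/4,1)$ with $d^2\ge\delta$. We construct instances for the tolerance $d^2$. Multiplying all rewards, costs and payments by $\delta/d^2$ then gives instances for the tolerance $\delta$, with all values scaled by the same factor.

### 5.1 Turning Linear Constraints into Actions

Let $N\ge1$ and $K\ge N+1$, and set
$$g=\frac{1-d}2,\quad h=d+g,\quad \beta=\frac gh,\quad P_0=1-h^2,\quad M=15N,\quad \eta=\frac g{8MK}.$$
Note that $h+g=1$, $(1-\beta)h=d$, $\beta\le1/7$ and $P_0\ge g$.

For $y\in\mathbb R^K$, write $x=(y_1,\dots,y_N)$ and $\bar y=\frac1K\sum_\omega y_\omega$, and define
$$\Lambda(y)=\bar y+2h\,x_N+\eta\,Y(x).$$

A *test* is an affine function of $y$ whose coefficients and constant term lie in $[-3,3]$. Given a finite set $\mathcal E$ of tests, let
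$$\mathcal T=\{-\ell_i^0,-\ell_i^1:i\in[N]\}\cup\{\Lambda,-\Lambda\}\cup\mathcal E.$$
The coefficients of $Y$ lie in $[-1,1]$, so every member of $\mathcal T$ is a test. We define
$$e(y)=\max_{T\in\mathcal T}T(y)\ge0,\qquad H(x)=\sum_i\big(\ell_i^0(x)\big)_+\big(\ell_i^1(x)\big)_+ .$$
Call $y$ *valid* if $e(y)=H(x)=0$. Equivalently, all tests are nonpositive and $x=x(z)$ for some $z$.

**The instance.** There is an outcome $\bot$ with reward $0$, and there are outcomes $1,\dots,K$ with reward $1$. The actions are the following.

- The opt-out action $a_0$ always yields $\bot$.
- The *target* action $a^\star$ is uniform on $[K]$ and costs $P_0-2g\eta$.
- There is an action $b_T$ for each $T\in\mathcal T$. Let $G_T=Y+MT$, and let $G_{T,\omega}$ be the coefficient of $y_\omega$ in $G_T$. Then
$$F_{b_T,\omega}=\beta\Big(\frac1K+\eta\,G_{T,\omega}\Big)\quad(\omega\in[K]),\qquad c_{b_T}=P_0\sum_{\omega\in[K]}F_{b_T,\omega}-\beta\big(2h\eta+\eta^2G_T(0)\big).$$
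The remaining probability is on $\bot$.

These data are admissible. The coefficients and constant term of $G_T$ are at most $4M$ in absolute value, and $4M\eta\le1/(2K)$. So the displayed probabilities are positive, and their sum lies in $[\beta/2,3\beta/2]$. Also $|2h\eta+\eta^2G_T(0)|\le3\eta\le P_0/2$, which gives $0\le c_{b_T}\le2\beta$.

Every action other than $a^\star$ has welfare at most $3\beta/2<d^2$.

**Utilities.** Represent a payment vector $q$ by $q_\bot$ and by the vector $y$ with $q_\omega=P_0+\eta y_\omega$. Substitution gives
$$\pi=u^{\mathsf P}(q,a^\star)=h^2-\eta\bar y,\qquad u^{\mathsf A}(q,a^\star)=2g\eta+\eta\bar y,$$
$$u^{\mathsf A}(q,b_T)=2g\eta+\beta\eta\bar y+\beta\eta^2G_T(y)+F_{b_T,\bot}\,q_\bot .$$
When $\pi>0$, define $S$ by $\sqrt\pi=h+\eta S$. Then $\bar y=-2hS-\eta S^2$, and we obtain
$$\Lambda(y)=2h(x_N-S)+\eta\big(Y(x)-S^2\big),\tag{4}$$
$$d^2+u^{\mathsf A}(q,b_T)-u^{\mathsf A}(q,a^\star)=(d+\eta S)^2+\beta\eta^2\big(G_T(y)-S^2\big)+F_{b_T,\bot}\,q_\bot,\tag{5}$$
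$$d^2+u^{\mathsf A}(q,a_0)-u^{\mathsf A}(q,a^\star)=(d+\eta S)^2+2g\eta(S-1)+q_\bot.\tag{6}$$
For $a=a^\star$, the quantity $D$ of Lemma 3.1 is the maximum of $d^2$, the expressions (5), and the expression (6).

These identities explain the calibration. If $D=(d+\eta S)^2$, then $\sqrt\pi-\sqrt D=g$ whatever the value of $S$. We will show that only valid vectors $y$ attain this value.

### 5.2 Characterizing the Optimal Contracts

The contract $p=(1-\mu)q+\mu r$ is related to $y$ by
$$1-p_\omega=(1-\mu)(h^2-\eta y_\omega)\qquad(\omega\in[K]).\tag{7}$$
For valid $y$, let $p(y)$ be given by $p_\bot=0$ and by (7) with $\mu=(d+\eta x_N)/(h+\eta x_N)$.

**Lemma 5.1.** *If $y$ is valid and its entries are at least $-4K$, then $p(y)\ge0$ and $\Phi(p(y))\ge g^2$.*

*Proof.* Take $q_\bot=0$. Since $4K\eta\le P_0$, we have $q\ge0$. Validity gives $Y(x)=x_N^2$ and $\Lambda(y)=0$, so $\pi=(h+\eta x_N)^2$. Hence $S=x_N\in[0,1]$ and $\max_TG_T(y)=S^2$. By (5) and (6), $D=(d+\eta S)^2$. Now apply Lemma 3.1(1). ∎

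The converse must cover all contracts, including those that violate tests. The next lemma, proved in the Appendix, shows that the penalty weight $M=15N$ suffices. An exponentially large weight would spoil the exponent in the lower bound.

**Lemma 5.2.** *Suppose that $|S|\le2$ and that (4) holds. If $E:=Y(x)+Me(y)-S^2$ is at most $1$, then $E\ge e(y)+H(x)/2$.*

**Lemma 5.3.**

1. *Let $\alpha\in[0,1]$ and suppose that $\Phi(p)\ge g^2-\alpha g\beta\eta^2/2$. Then (7) holds for some $\mu\in(0,1)$ and $y$ such that*
$$1-\mu\ge g^2/2,\qquad e(y)+H(x)/2\le\alpha .$$
2. *Every contract has $\Phi(p)\le g^2$. Equality implies that $p=p(y)$ for a valid $y$.*

*Proof.* Put $\epsilon'=\alpha\beta\eta^2/2\le g\eta^2$. Then $\Phi(p)\ge g^2-g\epsilon'\ge(g-\epsilon')^2>0$. Take $a,\mu,q$ from Lemma 3.1(2). Since $\nu_a>d^2$, we have $a=a^\star$. Moreover $q_\bot\ge0$, and (1) gives
$$d\le\sqrt D\le\sqrt\pi-g+\epsilon'=d+\eta S+\epsilon'.$$
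It follows that $S\ge-1$ and
$$D-(d+\eta S)^2\le\epsilon'(2d+2\eta S+\epsilon').\tag{8}$$

Suppose that $S>2$. By (6), the left side of (8) exceeds $g\eta S$. The right side is at most $3\epsilon'S<g\eta S$, a contradiction. Thus $|S|\le2$.

The right side of (8) is then at most $2\epsilon'$. By (5), the left side is at least $\beta\eta^2E$. Therefore $E\le\alpha$, and Lemma 5.2 gives $e(y)+H(x)/2\le\alpha$. Also $\pi\le(h+2\eta)^2\le1$, so (1) gives $1-\mu\ge\Phi(p)\ge g^2/2$. This proves part 1.

For part 2, suppose that $\Phi(p)\ge g^2$ and run the argument with $\alpha=0$. Then $y$ is valid and $E=0$. Hence $Y(x)=S^2$, and (4) gives $S=x_N$. Equations (5) and (8) force $q_\bot=0$ and $D=(d+\eta S)^2$. Finally, (1) forces $\Phi(p)=g^2$ and $\mu=\sqrt{D/\pi}$. Thus $p=p(y)$. ∎

**Proposition 5.4.** *For every rational $\delta\in(0,1)$ and every $N\ge1$, there is a single-type instance with $2N+4$ actions and $N+2$ outcomes in which $\Phi$ has exactly $2^N$ maximizers.*

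*Proof.* Take $K=N+1$ and $\mathcal E=\emptyset$. Each $x(z)$ extends to exactly one valid $y$, because $\Lambda(y)=0$ determines
$$y_K=-K(2hx_N+\eta x_N^2)-\sum_ix_i\ \ge\ -4K.$$
By Lemmas 5.1 and 5.3, the maximizers are precisely the corresponding contracts $p(y)$. They are distinct, since $u^{\mathsf P}(p(y),a^\star)=g(h+\eta x_N)$ determines $z$. ∎

### 5.3 Completing the Reduction

**Theorem 5.5.** *Fix $k\ge1$ and a rational $\delta\in(0,1)$. Consider instances with $k$ equally likely types and two reward values.*

1. *Deciding whether $\mathrm{MIX}(\delta)\ge v$ is NP-hard, and so is finding an optimal contract.*
2. *Under SETH, no algorithm has exponent smaller than $k/2$.*

*Proof.* Let $\varphi$ be a CNF formula with $kN$ variables, padding if necessary. Split the variables into $k$ blocks of size $N$, one for each type.

*Construction.* Each type has $N+1$ private outcomes. All types share $\bot$, a reference outcome $*$, and one outcome for each of the $2kN$ literals. Type $\theta$ has the actions of Section 5.1, built on its private outcomes and the shared ones. Thus $K=N+2kN+2$. Its vector $x$ consists of its first $N$ private coordinates. Its set $\mathcal E$ contains:

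- the test $y_L-y_*-\ell_i^j(x)$, for each literal $L$ asserting that the $i$th variable of block $\theta$ equals $j$;
- the test $\frac1K\big(\frac\zeta2-\sum_{L\in C}(y_L-y_*)\big)$, for each clause $C$.

We call $\ell_i^j(x)$ the slack of $L$. The instance has size polynomial in $|\varphi|$.

*A satisfying assignment gives value $g^2$.* Let $(z^1,\dots,z^k)$ satisfy $\varphi$. Set $p_\bot=0$ and $p_*=1-gh$. Set $p_L=p_*+\eta g\zeta$ for true literals and $p_L=p_*$ for false ones.

For type $\theta$, put $S=x_N(z^\theta)$ and $1-\mu=g/(h+\eta S)$. By (7), this type has $y_*=-hS$, and
$$y_L-y_*=\begin{cases}(h+\eta S)\zeta\in[\zeta/2,\zeta]&\text{if $L$ is true},\\ 0&\text{if $L$ is false}.\end{cases}$$
Choose its private coordinates so that $x=x(z^\theta)$ and $\Lambda(y)=0$, and define its private payments by (7). The last private coordinate is at least $-4K$, because all other coordinates lie in $[-1,1]$.

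By Lemma 4.1(2), all tests are nonpositive, so $y$ is valid. Lemma 5.1 gives $\Phi_\theta(p)\ge g^2$ for every type.

*A value close to $g^2$ gives a satisfying assignment.* Set
$$\chi=\frac{g^2\zeta}{16K},\qquad\alpha=\frac{\chi^2}4,\qquad\epsilon=\frac{\alpha g\beta\eta^2}{2k}=\Theta(4^{-N}N^{-6}).$$
Suppose that $\Phi(p)\ge g^2-\epsilon$. No type has value above $g^2$, so every type has value at least $g^2-k\epsilon$. Lemma 5.3(1) therefore supplies $\mu_\theta$ and $y^\theta$ for each type.

For any clause $C$, the corresponding test of type $1$ gives
$$\sum_{L\in C}(y^1_L-y^1_*)\ge\zeta/2-K\alpha\ge\zeta/4.$$
So some $L\in C$ has $y^1_L-y^1_*\ge\zeta/(4K)$. By (7),
$$(1-\mu_\theta)(y^\theta_L-y^\theta_*)=(p_L-p_*)/\eta$$
does not depend on $\theta$. Since every $1-\mu_\theta$ lies in $[g^2/2,1]$, the type $\theta$ whose block contains $L$ has $y^\theta_L-y^\theta_*\ge2\chi$. Its literal test shows that the slack of $L$ is at least $2\chi-\alpha\ge\chi$.

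Two opposite literals cannot both have slack at least $\chi$, as this would give $H\ge\chi^2>2\alpha$. We can therefore make all literals of slack at least $\chi$ true. Doing so satisfies every clause.

*Conclusion.* If $\varphi$ is satisfiable, the optimum is $g^2$ and is attained. Otherwise every contract has value below $g^2-\epsilon$. This proves part 1.

Evaluating an $\epsilon$-optimal contract also decides $\varphi$. An algorithm with exponent $\rho<k/2$ would do so in time $2^{2\rho N}\mathrm{poly}(|\varphi|)$. Since $\varphi$ has $kN$ variables, this contradicts SETH. Rescaling to the tolerance $\delta$ changes $\epsilon$ only by a constant factor. ∎

**Remark 5.6.** The threshold value in the reduction is a positive constant that depends only on $\delta$. The same lower bound therefore holds for multiplicative $(1-\epsilon)$-approximation.

## 6 Comparison with Stackelberg Games

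In a Stackelberg game, $p$ is a distribution over the leader's actions. The utilities $u^{\mathsf P}(p,b)$ and $u^{\mathsf A}(p,b)$ are arbitrary linear functions of $p$ with values in $[0,1]$, and both may depend on the follower's type. We define $\Phi$ as before. Lemma 2.1 still holds, since differences of the leader's payoffs are at most $1$.

The two utilities no longer sum to a quantity independent of $p$. Consequently, the nonlinear terms do not collapse into one product as they did in (2). The next theorem, proved in the Appendix, shows that this doubles the exponent.

**Theorem 6.1.** *Fix $k\ge1$ and a rational $\delta\in(0,1)$. In Stackelberg games with $k$ follower types, maximizing $\Phi$ is NP-hard and admits an algorithm with exponent $k$. Under SETH, no algorithm has a smaller exponent.*

## References

- F. Bacchiocchi, J. Gan, M. Castiglioni, A. Marchesi, N. Gatti. Contract design under approximate best responses. *ICML*, 2025. arXiv:2502.15523.
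- B. Beach, R. Hildebrand, J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 2022.
- X. Deng, H. Li, C. Liu. Approximating combinatorial contracts with arbitrary costs. arXiv:2609.35803, 2026.
- P. Dütting, T. Roughgarden, I. Talgam-Cohen. The complexity of contracts. *SIAM Journal on Computing*, 2021.
- J. Gan, M. Han, J. Wu, H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.
- B. Gärtner, C. Helbling, Y. Ota, T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.
- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.
- T. Lin, Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.
- T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 1996.
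- P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1991.
- H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.
- S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 1992.
- K. Yang, H. Zhang. Computational aspects of Bayesian persuasion under approximate best response. *NeurIPS*, 2024.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## Appendix

### Proof of Proposition 3.2

The zero contract has $\Phi\ge0$. If $\mathrm{OPT}>\delta$, apply Lemma 3.1(1) to an optimal non-robust contract and the action it induces. There $\pi=\mathrm{OPT}$ and $D=\delta$, which gives the lower bound.

If $\Phi(p)>0$, Lemma 3.1(2) gives $\nu_a>\delta$ and
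$$\sqrt{\Phi(p)}\le\sqrt{D+\nu_a-\delta}-\sqrt D.$$
The right side decreases in $D$, and $D\ge\delta$. It is therefore at most $\sqrt{\mathrm{SW}}-\sqrt\delta$. ∎

### Proof of Lemma 5.2

Write $e=e(y)$ and $H=H(x)$. All slacks are at least $-e$, so $Y(x)\ge-Ne$. Thus $1\ge E\ge14Ne-4$, which implies $Ne\le1$.

Summing the slacks $\ell^1$ gives $x_i\ge-ie\ge-1$. Hence
$$x_i=\tau_i-x_{i-1}-\ell_i^0\le1+ie\le2.$$
All slacks therefore lie in $[-e,3]$, and Lemma 4.1(1) yields
$$Y(x)-x_N^2\ge H-3Ne.$$

Let $V=Y(x)-S^2$. Since $|\Lambda(y)|\le e$ and $2h\ge1$, equation (4) gives $|x_N-S|\le e+\eta|V|$. As $|x_N+S|\le4$, we obtain
$$V\ge H-3Ne-4e-4\eta|V|\ge H-7Ne-|V|/2.$$
If $V\ge0$, this gives $V\ge\frac23(H-7Ne)$. If $V<0$, it gives $V\ge2(H-7Ne)$. In both cases $V\ge H/2-14Ne$. Therefore $E=V+15Ne\ge H/2+e$. ∎

### Proof of Theorem 6.1

**Algorithm.** For each type, guess an action $a_\theta$ and a multiple $t_\theta$ of $\epsilon/2$ in $[0,2/\delta]$. Maximizing $\sum_\theta\lambda_\theta\mathcal L_\theta(p,a_\theta,t_\theta)$ over $p$ is an LP. The function $\mathcal L$ is $2$-Lipschitz in $t$. By Lemma 2.1, the best of these $(O(n/(\delta\epsilon)))^k$ LPs gives an $\epsilon$-optimal strategy.

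**A system with one multiplier per type.** Fix an integer $s\ge1$ and let $B=2^s$. Take a CNF formula $\varphi$ with $skN$ variables. Split the variables into $k$ blocks, and split each block into $N$ *digits* of $s$ bits. Digit values $u$ range over $\{0,\dots,B-1\}$. Let $w_j=(2B)^{-j}$.

Each block has its own multiplier $t\ge0$ and its own nonnegative variables $\xi_{ju}$ and $\xi_{iu',ju}$, for $i<j$. These are intended to indicate the values of single digits and of pairs of digits. Put
$$X_{ju}=\sum_{i<j}\sum_{u'}w_i\,u'\,\xi_{iu',ju}.$$
The constraints of the block are
$$\sum_{u'}\xi_{iu',ju}=\xi_{ju},\qquad\sum_u\xi_{iu',ju}=\xi_{iu'},\tag{9}$$
$$0\le t\,\xi_{ju}-X_{ju}-w_ju\,\xi_{ju}\le\tfrac12w_j\,\xi_{ju}.\tag{10}$$

For each clause, we add a constraint to the first block. It requires the sum of the variables $\xi_{ju}$, over all digit values in all blocks that satisfy the clause, to be at least $1$. We also add the trivial constraint $0\ge0$ to every block.

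After splitting equalities, each constraint has the form $f(\xi)+tf'(\xi)\ge0$. Here $f$ and $f'$ are affine, with coefficients and constant terms in $[-1,1]$.

**The game.** The leader has one action for each variable. We set $\xi=Jp$, where $J=k\big(N+\binom N2\big)$. Thus $|f|,|f'|\le2J$. Let $\kappa=\min\{\delta,1-\delta\}/(4J)$.

There are $k$ equally likely types, one per block. Each type has an action $a^\star$ and one action for each constraint of its block. Their payoffs $(u^{\mathsf P},u^{\mathsf A})$ are, respectively,
$$\Big(1,\ \frac{1+\delta}2\Big)\qquad\text{and}\qquad\Big(\frac12+\kappa f(\xi),\ \frac{1-\delta}2-\kappa f'(\xi)\Big).$$
These payoffs are linear on the simplex and lie in $[0,1]$. The action $a^\star$ is always a best response. By Lemma 2.1,
$$\Phi_\theta(p)=\max_{t\ge0}\ \min\Big\{1-t\delta,\ \frac12+\kappa\min_{(f,f')}\big(f(\xi)+tf'(\xi)\big)\Big\}\ \le\ \frac12.\tag{11}$$

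**A satisfying assignment gives value $1/2$.** Let $\xi$ consist of the indicators of the assignment. Their total is $J$, so they define a leader strategy. In a block with digits $u_1,\dots,u_N$, set $t=\sum_jw_ju_j<1/2$. Constraint (10) holds because $\sum_{i>j}w_iu_i<w_j/2$, and the other constraints are immediate. So $\Phi(p)=1/2$.

**A value close to $1/2$ gives a satisfying assignment.** Let
$$e=\frac{(10B)^{-N}}{12kB},\qquad\epsilon=\frac{\kappa e}k,$$
and suppose that $\Phi(p)\ge1/2-\epsilon$. By (11), each block has a multiplier $t$ for which all its constraints hold up to error $e$.

Fix a block. We decode its digits in order. Given $u_1,\dots,u_{j-1}$, put $\Pi_j=\sum_{i<j}w_iu_i$. Let $u_j$ be a value $u$ whose interval $I_{ju}=[w_ju,\ w_j(u+\frac12)]$ is nearest to $t-\Pi_j$.

For $u\ne u_j$, the intervals $I_{ju}$ and $I_{ju_j}$ are at distance at least $w_j|u-u_j|/2$. Hence
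$$\operatorname{dist}(t-\Pi_j,I_{ju})\ge w_j|u-u_j|/4.\tag{12}$$

Define the decoding error $E_j=w_j\sum_u|u-u_j|\,\xi_{ju}$. We have the identity
$$X_{ju}-\Pi_j\xi_{ju}=\sum_{i<j}w_i\Big[\sum_{u'}(u'-u_i)\,\xi_{iu',ju}+u_i\Big(\sum_{u'}\xi_{iu',ju}-\xi_{ju}\Big)\Big].$$
Take absolute values and sum over $u$. Using (9) up to error $e$, together with $\sum_iw_i\le1/B$, we get
$$\sum_u|X_{ju}-\Pi_j\xi_{ju}|\le\sum_{i<j}\big(E_i+2B^2w_ie\big)\le\sum_{i<j}E_i+2Be.$$
By (10),
$$\xi_{ju}\operatorname{dist}(t-\Pi_j,I_{ju})\le e+|X_{ju}-\Pi_j\xi_{ju}|.$$
Summing over $u$ and applying (12) gives
$$E_j\le4\Big(\sum_{i<j}E_i+3Be\Big).$$
By induction, $\sum_jE_j\le5^N\cdot3Be$. Therefore
$$\sum_j\sum_{u\ne u_j}\xi_{ju}\le\frac{5^N\cdot3Be}{w_N}=\frac1{4k}.$$

Across all blocks, the digit values that were not decoded carry total weight at most $1/4$. Each clause has weight at least $1-e>1/4$ on values that satisfy it. Hence the decoded assignment satisfies every clause.

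**Conclusion.** Evaluating an $\epsilon$-optimal strategy decides $\varphi$. For constant $s$ the game has polynomial size, so the problem is NP-hard.

Suppose that an algorithm has exponent $\rho<k$, and choose $s$ with $(s+4)\rho<sk$. Since $1/\epsilon\le2^{(s+4)N}\mathrm{poly}(N)$, we could decide formulas with $skN$ variables in time $2^{(s+4)\rho N}\mathrm{poly}(|\varphi|)$. This contradicts SETH. ∎
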